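\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Minimal Binary Expansion Group Intersection Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The binary expansion group intersection network (BEGIN) of Zhou and Zhang expresses $A\ind C\mid B$ as the vanishing of the partial covariance between two wings of interaction features given a center. We determine all choices of center and wings, among arbitrary real functions of $(A,B,C)$, for which this equivalence holds for every distribution. The center cannot be reduced, but the wings can. Suppose that $A$, $B$ and $C$ take $m+1$, $N$ and $n+1$ values, so that the BEGIN wings have $Nm$ and $Nn$ features. We prove that $\ell$ features of $(A,B)$ and $k$ features of $(B,C)$ can replace them if and only if $\ell\ge\theta m$ and $k\ge Nn/\theta$ for some $\theta$ in an explicit set $\Theta_N$. For binary vectors of all dimensions we find the least possible value of $\ell+k$, which is $\lceil2\sqrt{Nmn}\rceil$ outside explicit exceptional cases. For continuous variables whose dimensions satisfy the triangle inequalities, the reduced network approximates conditional dependence at the best rate attainable from the covariances of a given number of features.
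\end{abstract}

\section{Introduction}
Partial covariance is the most familiar numerical proxy for conditional independence. For Gaussian vectors the proxy is exact. For other distributions it can be made exact by passing from the variables to a larger collection of features, at the price of a larger covariance matrix. It is therefore natural to ask which collections of features work and how small they can be.

\citet{zhou2026} gave one such collection for binary vectors $A\in\{\pm1\}^r$, $B\in\{\pm1\}^s$ and $C\in\{\pm1\}^t$, building on the linearity of binary conditional expectations \citep{brown2025}. Their binary expansion group intersection network (BEGIN) has a center and two wings,
\[
\mathcal B=\langle B\rangle\setminus\{1\},\qquad
\mathcal L=\langle A,B\rangle\setminus\langle B\rangle,\qquad
\mathcal R=\langle B,C\rangle\setminus\langle B\rangle,
\]
where $\langle\cdot\rangle$ is the group of products of coordinates. Their main result, Theorem~2.3, says that $A\ind C\mid B$ holds exactly when the $(\mathcal L,\mathcal R)$ block of the generalized Schur complement of the center is zero. No positivity is assumed. They also give examples in which a smaller center fails.

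Several earlier results supply sufficient collections of features. \citet{daudin1980} characterized conditional independence by the orthogonality of residuals of square-integrable functions. In one form of his criterion, only one of the two wings involves $B$. \citet{fukumizu2004} gave a kernel formulation. \citet{loh2013} showed that augmenting a positive discrete Markov random field by the interactions within its separators produces zeros in the inverse covariance matrix. In a different direction, \citet{baba2004} kept the original variables and asked for which distributions partial and conditional correlations agree. We keep all distributions and characterize the features.

The contributions of this paper are as follows.
\begin{enumerate}[(i)]
\item We classify all triples of real feature vectors for which the BEGIN equivalence holds, on arbitrary finite alphabets (Theorem~\ref{thm:class}). The features may depend on all three variables. For subsets of the BEGIN features the classification is a sumset condition (Corollary~\ref{cor:sumset}).
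\item For wings built from $(A,B)$ and $(B,C)$, we determine exactly which pairs of sizes are possible, and how many directions of dependence smaller wings must miss (Theorem~\ref{thm:size}). The answer differs from the parameter count.
\item For every $(r,s,t)$, we find the smallest possible number of features (Corollary~\ref{cor:min}).
\item For H\"older densities and $|r-t|\le s\le r+t$, we improve the approximation error achieved with $q$ features from order $q^{-\alpha/(s+\max(r,t))}$ to order $q^{-2\alpha/(r+s+t)}$, and show that the latter is optimal (Theorem~\ref{thm:approx}).
\end{enumerate}
For example, when $A$ and $C$ are single bits and $s\ge2$, the BEGIN wings have $2^{s+1}$ features in total, Daudin's one-sided criterion uses $2^s+1$, and the optimum is $\lceil 2^{s/2+1}\rceil$. The center needs $2^s-1$ features in every case. We know of no earlier classification or optimality result of this kind.

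The proof of (ii) uses a theorem of \citet{schofield1992} on general representations of quivers. Quiver methods were applied to maximum likelihood thresholds by \citet{derksen2021}. The closest analogue of our formula is due to \citet{gesmundo2024}, who use reflections to compute, in many cases, the generic rank of a sum of Kronecker products. That is a problem about the Kronecker quiver, whereas ours concerns $N$ subspaces of a vector space.

Section~\ref{sec:main} states the results for discrete variables, Section~\ref{sec:approx} treats continuous variables, and Section~\ref{sec:disc} lists what remains open. All proofs are in the supplementary material that follows the references.

\section*{Notation}
The variables $A$, $B$ and $C$ take values in finite sets of sizes $m+1\ge2$, $N\ge1$ and $n+1\ge2$. For binary vectors, $m=2^r-1$, $N=2^s$ and $n=2^t-1$, and we write $A_\lambda=\prod_iA_i^{\lambda_i}$ for $\lambda\in\ZZ_2^r$, and similarly $B_\mu$ and $C_\nu$. The \emph{stratum} $b$ is the set of cells with $B=b$. For a joint law $P$, put
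\[
P^*(a,b,c)=\frac{P(a,b)P(b,c)}{P(b)},\qquad \Delta_P=P-P^*,
\]
with $0/0=0$. Thus $A\ind C\mid B$ if and only if $\Delta_P=0$. The array $\Delta_P$ lies in the space $\cD$ of real arrays whose sums over $a$ and sums over $c$ all vanish. Fix reference values $a_0$ and $c_0$. The $Nmn$ entries with $a\ne a_0$ and $c\ne c_0$ are free coordinates on $\cD$. We write $M^+$ for the Moore--Penrose inverse, $x_+=\max(x,0)$, and $\TV$ for total variation distance.

\section{Main Results}\label{sec:main}
\subsection{Characterization of Exact Designs}

\begin{definition}
A \emph{design} is a triple $(Z,L,R)$ of fixed real vector-valued functions of $(A,B,C)$. We call $Z$, which may be empty, the \emph{center}, and $L\in\RR^\ell$ and $R\in\RR^k$ the \emph{wings}. With $\Sigma$ denoting covariance under $P$, put
\[
S(P)=\Sigma_{LR}-\Sigma_{LZ}\Sigma_Z^+\Sigma_{ZR}.
\]
The design is \emph{exact} if, for every law $P$, we have $S(P)=0$ if and only if $A\ind C\mid B$. It is \emph{standard} if $Z$, $L$ and $R$ are functions of $B$, $(A,B)$ and $(B,C)$, respectively.
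\end{definition}

The theorem of Zhou and Zhang says that the standard design $(\mathcal B,\mathcal L,\mathcal R)$ is exact. Their block factorization and their zero pattern in the Schur--Banachiewicz inverse are equivalent to $S(P)=0$ for every design (Section~\ref{sec:pclass}), so the results below apply to those formulations too.

\begin{theorem}\label{thm:class}
A design is exact if and only if it satisfies the following three conditions.
\begin{enumerate}[(a)]
\item \emph{Full center.} The constant $1$ and the coordinates of $Z$ span precisely the space of functions of $B$.
\item \emph{Separated wings.} On each stratum, one of $L$ and $R$ is a function of $A$ alone and the other is a function of $C$ alone.
\item \emph{Independent contrasts.} The $Nmn$ matrices
\[
K_{abc}=\bigl(L(a,b,c)-L(a_0,b,c_0)\bigr)\bigl(R(a,b,c)-R(a_0,b,c_0)\bigr)^\top,
\quad a\ne a_0,\ c\ne c_0,
\]
are linearly independent.
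\end{enumerate}
Under (a) and (b),
\begin{equation}\label{eq:linear}
S(P)=\sum_{b}\sum_{a\ne a_0,\,c\ne c_0}\Delta_P(a,b,c)\,K_{abc}.
\end{equation}
For a standard design, (a)--(c) are necessary even if the equivalence is required only for strictly positive laws.
\end{theorem}

In particular, an exact design has at least $N-1$ central features and satisfies $\ell k\ge Nmn$. It also does more than detect dependence, because $\Delta_P$ is recovered from $S(P)$ by a fixed linear map.

\begin{corollary}\label{cor:sumset}
For binary vectors, let $\mathcal B'\subseteq\mathcal B$, $\mathcal L'\subseteq\mathcal L$ and $\mathcal R'\subseteq\mathcal R$, and put
\[
I_\lambda=\{\mu:A_\lambda B_\mu\in\mathcal L'\},\qquad
J_\nu=\{\mu:B_\mu C_\nu\in\mathcal R'\}.
\]
The design $(\mathcal B',\mathcal L',\mathcal R')$ is exact if and only if $\mathcal B'=\mathcal B$ and $I_\lambda+J_\nu=\ZZ_2^s$ for all $\lambda\ne0$ and $\nu\ne0$. In particular, for any partition $B=(B',B'')$ of the conditioning bits, the \emph{split design}
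\[
\bigl(\mathcal B,\ \langle A,B'\rangle\setminus\langle B'\rangle,\ \langle B'',C\rangle\setminus\langle B''\rangle\bigr)
\]
is exact. It satisfies $\|S(P)\|_F^2=2^{r+s+t}\sum_{a,b,c}\Delta_P(a,b,c)^2$.
\end{corollary}

The entries of $S(P)$ in a split design are the numbers $\E[B_\mu\Cov(A_\lambda,C_\nu\mid B)]$, which are weighted generalized covariance measures in the sense of \citet{scheidegger2022}. The split design lists each of them once, and the full BEGIN block lists each $2^s$ times. Taking $B'$ empty gives Daudin's one-sided criterion.

The inequality $\ell k\ge Nmn$ does not guarantee that an exact design exists. To state the right condition, set $\theta_0=1$, and define $\theta_{j+1}=N/(N-\theta_j)$ as long as $\theta_j<N$. Let
\[
\Theta_N=\{\theta_j\}_j\ \cup\ \{\theta:\theta^2-N\theta+N\le0\}\ \cup\ \{N/\theta_j\}_j\ \subseteq[1,N].
\]
Thus $\Theta_1=\{1\}$, $\Theta_2=\{1,2\}$ and $\Theta_3=\{1,\frac32,2,3\}$. For $N\ge4$, the $\theta_j$ increase to the smaller root of $\theta^2-N\theta+N$, and the $N/\theta_j$ decrease to the larger root. A \emph{gap} is a connected component of $[1,N]\setminus\Theta_N$. The gaps are the intervals $(\theta_j,\theta_{j+1})$ and $(N/\theta_{j+1},N/\theta_j)$, and each gap $(\theta,\theta')$ satisfies $\theta'=N/(N-\theta)$. The set $\Theta_N\cup\{0\}$ is known in operator theory: it consists of the $\theta$ for which $\theta I$ is a sum of $N$ orthogonal projections \citep{kruglyak2002}.

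For a standard design with a full center, the right side of \eqref{eq:linear} defines a linear map on $\cD$. We call its kernel the \emph{blind space}. It consists of the directions of conditional dependence that the design cannot see.

\begin{theorem}\label{thm:size}
\begin{enumerate}[(a)]
\item Let $\ell\ge m$ and $k\ge n$. Among standard designs with a full center and wing sizes $(\ell,k)$, the least dimension of the blind space is
\[
\frac{(\theta'm-\ell)(Nn-\theta k)}{\theta'-\theta}
\]
if $\ell/m$ and $Nn/k$ lie in the same gap $(\theta,\theta')$, and is $(Nmn-\ell k)_+$ otherwise. Lebesgue-almost every pair of wings attains this value.
\item An exact standard design with wing sizes $(\ell,k)$ exists if and only if
\begin{equation}\label{eq:region}
\ell\ge\theta m\quad\text{and}\quad k\ge Nn/\theta\qquad\text{for some }\theta\in\Theta_N.
\end{equation}
This holds, in particular, if $\ell k\ge Nmn$ and $m/\ell+n/k\le1$. When $m=n$, condition \eqref{eq:region} is necessary for nonstandard exact designs as well.
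\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:min}
Consider binary vectors with $r\le t$. Over all exact designs, standard or not, the minimum of $\ell+k$ is
\[
\begin{cases}
Nm+n, & \text{if $s\le t-r$, or if $s=1$ and $t=r$},\\
3m+\lceil4n/3\rceil, & \text{if $s=2$ and $t=r+1$},\\
\lceil2\sqrt{Nmn}\,\rceil, & \text{otherwise}.
\end{cases}
\]
The minimum total number of features is this value plus $N-1$.
\end{corollary}

\subsection{Examples}
\begin{enumerate}
\item \textbf{Two conditioning bits.} Let $r=t=1$ and $s=2$, with center $\{B_1,B_2,B_1B_2\}$. The wings $\{A,AB_1\}$ and $\{C,B_2C\}$ are exact, so a $2\times2$ block replaces the $4\times4$ block of BEGIN. The wings $\{A,AB_1\}$ and $\{C,B_1C\}$ have the same sizes but miss the dependence in $P(a,b,c)=(1+\frac12ab_2c)/16$.

\item \textbf{Enough equations, but no exact design.} Let $r=t=3$ and $s=2$, so that $\dim\cD=196$. The split design with $(\ell,k)=(14,14)$ is exact. With $(\ell,k)=(10,20)$ there are $200$ partial covariances, yet no design is exact, because $10/7$ and $28/20$ both lie in the gap $(4/3,3/2)$ of $\Theta_4$. The smallest blind space has dimension $4$.

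\item \textbf{Real features can beat interactions.} Let $r=s=t=3$. The BEGIN wings have $112$ features. For an exact subset, Corollary~\ref{cor:sumset} forces $\min_\lambda|I_\lambda|\cdot\min_\nu|J_\nu|\ge8$. Hence at least $7(2+4)=42$ interactions are needed, and a split design attains this number. With real features the minimum is $40$.
\end{enumerate}

\subsection{The contrast map}
For a standard design, let $F_b\in\RR^{\ell\times m}$ have columns $L(a,b)-L(a_0,b)$, and let $G_b\in\RR^{k\times n}$ have columns $R(b,c)-R(b,c_0)$. These matrices can be chosen freely. In the coordinates of $\cD$, the map in \eqref{eq:linear} is
\begin{equation}\label{eq:T}
T(D_1,\dots,D_N)=\sum_{b=1}^NF_bD_bG_b^\top,\qquad D_b\in\RR^{m\times n}.
\end{equation}
Its matrix is a partition-wise Khatri--Rao product \citep{delathauwer2008}, so Theorem~\ref{thm:size}(a) gives the generic rank of such a product with equal block sizes.

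The parameter count can fail because the column spaces $U_b$ of the $F_b$ may be forced to overlap. For any subspace $E$, the map $T$ sends a space of dimension $n\sum_b\dim(E\cap U_b)$ into one of dimension $k\dim E$. Schofield's theorem implies that, generically, this is the only obstruction. We evaluate the worst $E$ by playing the symmetry between the two wings against the passage from $U_b$ to its annihilator. The second operation is the spatial complement used for fusion frames by \citet{casazza2011}.

\section{Approximating Conditional Dependence for General Variables}\label{sec:approx}
Zhou and Zhang apply BEGIN to the leading bits of continuous variables. In this setting, smaller wings give a better rate of approximation.

Let $(\mathbf U,\mathbf V,\mathbf W)\in[-1,1]^r\times[-1,1]^s\times[-1,1]^t$, where $r,s,t\ge1$, and put $p=r+s+t$. For $0<\alpha\le1$, let $\mathcal P_\alpha$ be the set of laws whose density $\rho$ with respect to the uniform law satisfies $|\rho(x)-\rho(x')|\le\|x-x'\|_\infty^\alpha$. Let $P^*$ be the law with the same $(\mathbf U,\mathbf V)$ and $(\mathbf V,\mathbf W)$ marginals as $P$ under which $\mathbf U\ind\mathbf W\mid\mathbf V$. We measure conditional dependence by $D(P)=\TV(P,P^*)$.

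\begin{theorem}\label{thm:approx}
There is a constant $c_p>0$ for which the following hold.
\begin{enumerate}[(a)]
\item Suppose that $|r-t|\le s\le r+t$. For each $d\ge1$, there are a split design on the first $d$ bits of the coordinates, with at most $4\cdot2^{dp/2}$ features in total, and a function $\Psi$ such that
\[
\sup_{P\in\mathcal P_\alpha}|\Psi(S(P))-D(P)|\le4\cdot2^{-\alpha d}.
\]
\item For any $q\ge1$ features in $L^2([-1,1]^p)$, every function of their means and covariances differs from $D(P)$ by at least $c_p\,q^{-2\alpha/p}$ for some $P\in\mathcal P_\alpha$.
\item Every function of the joint law of the first $d$ bits of the coordinates differs from $D(P)$ by at least $c_p2^{-\alpha d}$ for some $P\in\mathcal P_\alpha$.
\end{enumerate}
\end{theorem}

Under the condition in (a), split designs therefore attain the optimal order $q^{-2\alpha/p}$, where $q$ counts the center as well as the wings. The full network at depth $d$ has of order $2^{d(s+\max(r,t))}$ features, so by (c) its error is at least of order $q^{-\alpha/(s+\max(r,t))}$. For three scalar variables, the rate improves from $q^{-\alpha/2}$ to $q^{-2\alpha/3}$.

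\section{Discussion}\label{sec:disc}
The center of BEGIN is forced, up to its linear span, while the wings can be reduced to the sizes in Theorem~\ref{thm:size}. Three questions remain. The first concerns \emph{nonstandard designs}. When $m\ne n$ and the wings exchange roles between strata, Theorem~\ref{thm:class} and Corollary~\ref{cor:min} apply, but we have not determined every feasible pair $(\ell,k)$. The second concerns \emph{positivity}: our classification of nonstandard designs uses laws with zero cells, and we have not classified those that are exact only on positive laws. The third concerns \emph{sampling}. All results here are population statements, and a design of minimum size need not be as well conditioned as a split design.

\begin{thebibliography}{99}
\bibitem[Baba et al.(2004)]{baba2004} Baba, K., R. Shibata, and M. Sibuya (2004). Partial correlation and conditional correlation as measures of conditional independence. \emph{Aust. N. Z. J. Stat.} 46, 657--664.
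\bibitem[Brown et al.(2025)]{brown2025} Brown, B., K. Zhang, and X.-L. Meng (2025). BELIEF in dependence: Leveraging atomic linearity in data bits for rethinking generalized linear models. \emph{Ann. Statist.} 53, 1068--1094.
\bibitem[Casazza et al.(2011)]{casazza2011} Casazza, P. G., M. Fickus, D. G. Mixon, Y. Wang, and Z. Zhou (2011). Constructing tight fusion frames. \emph{Appl. Comput. Harmon. Anal.} 30, 175--187.
\bibitem[Daudin(1980)]{daudin1980} Daudin, J. J. (1980). Partial association measures and an application to qualitative regression. \emph{Biometrika} 67, 581--590.
\bibitem[De Lathauwer(2008)]{delathauwer2008} De Lathauwer, L. (2008). Decompositions of a higher-order tensor in block terms. Part I: Lemmas for partitioned matrices. \emph{SIAM J. Matrix Anal. Appl.} 30, 1022--1032.
\bibitem[Derksen and Makam(2021)]{derksen2021} Derksen, H. and V. Makam (2021). Maximum likelihood estimation for matrix normal models via quiver representations. \emph{SIAM J. Appl. Algebra Geom.} 5, 338--365.
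\bibitem[Fukumizu et al.(2004)]{fukumizu2004} Fukumizu, K., F. R. Bach, and M. I. Jordan (2004). Dimensionality reduction for supervised learning with reproducing kernel Hilbert spaces. \emph{J. Mach. Learn. Res.} 5, 73--99.
\bibitem[Gesmundo et al.(2024)]{gesmundo2024} Gesmundo, F., V. Lysikov, and V. Steffan (2024). Quantum max-flow in the bridge graph. \emph{Transform. Groups}. arXiv:2212.09794.
\bibitem[Kruglyak et al.(2002)]{kruglyak2002} Kruglyak, S. A., V. I. Rabanovich, and Yu. S. Samoilenko (2002). On sums of projections. \emph{Funct. Anal. Appl.} 36, 182--195.
\bibitem[Loh and Wainwright(2013)]{loh2013} Loh, P.-L. and M. J. Wainwright (2013). Structure estimation for discrete graphical models: Generalized covariance matrices and their inverses. \emph{Ann. Statist.} 41, 3022--3049.
\bibitem[Pinkus(1985)]{pinkus1985} Pinkus, A. (1985). \emph{$n$-Widths in Approximation Theory}. Springer.
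\bibitem[Scheidegger et al.(2022)]{scheidegger2022} Scheidegger, C., J. H\"orrmann, and P. B\"uhlmann (2022). The weighted generalised covariance measure. \emph{J. Mach. Learn. Res.} 23.
\bibitem[Schofield(1992)]{schofield1992} Schofield, A. (1992). General representations of quivers. \emph{Proc. London Math. Soc.} (3) 65, 46--64.
\bibitem[Zhou and Zhang(2026)]{zhou2026} Zhou, S. and K. Zhang (2026). Binary expansion group intersection network. arXiv:2603.24763.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Proofs of Theorem~\ref{thm:class} and Corollary~\ref{cor:sumset}}\label{sec:pclass}
Let $\cZ$ be the span of $1$ and the coordinates of $Z$, and let $\Pi$ be the orthogonal projection onto $\cZ$ in $L^2(P)$. By least squares,
\[
S(P)=\E\bigl[(L-\Pi L)(R-\Pi R)^\top\bigr].
\]
Since $\Sigma$ is positive semidefinite, there are matrices with $\Sigma_{LZ}=M_1\Sigma_Z$ and $\Sigma_{RZ}=M_2\Sigma_Z$. For any such matrices, $S(P)=\Sigma_{LR}-M_1\Sigma_ZM_2^\top$. Thus $S(P)=0$ is equivalent to the block factorization of Zhou and Zhang. Also, the Schur complement of $\Sigma_Z$ is block diagonal if and only if its Moore--Penrose inverse is, and that inverse is the wing block of the Schur--Banachiewicz inverse.

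\begin{proof}[Proof of Theorem~\ref{thm:class}]
\emph{Step 1: a formula for $S$, and sufficiency.} Suppose that $\cZ$ consists of functions of $B$ and that (b) holds. Put $\bar L=\E[L\mid B]$ and $\bar R=\E[R\mid B]$. The differences $L-\bar L$ and $R-\bar R$ are orthogonal to all functions of $B$, so
\[
S(P)=\E\Cov(L,R\mid B)+\E\bigl[(\bar L-\Pi\bar L)(\bar R-\Pi\bar R)^\top\bigr].
\]
By (b), $\E[\bar L\bar R^\top]$ is the expectation of $LR^\top$ under $P^*$. The first term is therefore $\sum_{a,b,c}\Delta_PLR^\top$. Within a stratum, $\Delta_P$ is orthogonal to every function of $a$ alone and every function of $c$ alone. We may thus subtract $L(a_0,b,c_0)$ from $L$ and $R(a_0,b,c_0)$ from $R$. The terms with $a=a_0$ or $c=c_0$ then vanish, and
\begin{equation}\label{eq:two}
S(P)=\sum_b\sum_{a\ne a_0,\,c\ne c_0}\Delta_P(a,b,c)K_{abc}
+\E\bigl[(\bar L-\Pi\bar L)(\bar R-\Pi\bar R)^\top\bigr].
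\end{equation}
Under (a), the last term is zero, which gives \eqref{eq:linear}. Condition (c) then gives exactness.

For the remaining steps, assume that the design is exact.

\emph{Step 2: the center depends only on $B$.} Fix a stratum and omit $b$ from the notation. Let $a\ne a'$ and $c\ne c'$. The uniform law on $\{(a,c),(a',c')\}$ violates conditional independence. If some $z\in\cZ$ took different values at these two cells, then $\cZ$ would be all of $L^2(P)$ and $S(P)$ would vanish. Hence
\begin{equation}\label{eq:diag}
z(a,c)=z(a',c')\qquad\text{for all }z\in\cZ,\ a\ne a',\ c\ne c'.
\end{equation}
Suppose that $C$ has at least three values. Given $a$, $c$ and $c'$, choose $a'\ne a$ and $c''\notin\{c,c'\}$. Then $z(a,c)=z(a',c'')=z(a,c')$. So $z$ does not depend on $c$, and by \eqref{eq:diag} it is constant on the stratum. The same argument applies if $A$ has at least three values.

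Suppose instead that $A,C\in\{\pm1\}$ and that some $z\in\cZ$ is nonconstant on the stratum. By \eqref{eq:diag}, the restriction of $\cZ$ to the stratum is the space of functions of the product $AC$. For a law on the stratum with four positive cell probabilities,
\[
S(P)=\E\Cov(L,R\mid AC)
=\frac{p_{++}p_{--}}{p_{++}+p_{--}}H_1+\frac{p_{+-}p_{-+}}{p_{+-}+p_{-+}}H_2,
\]
where $H_1$ and $H_2$ do not depend on $P$. Take $A$ and $C$ independent with $P(A=1)=P(C=1)=\tau$. The choice $\tau=1/2$ gives $H_1+H_2=0$, and $\tau=2/3$ gives $H_1/5+H_2/4=0$. Thus $H_1=H_2=0$, and $S$ vanishes for dependent laws too, a contradiction. So $\cZ$ consists of functions of $B$.

\emph{Step 3: condition (b).} We use the following observation. If two vector-valued functions $u$ and $v$ on a finite set have zero cross-covariance under every law, then one of them is constant. Indeed, two-point laws show that $v(x)=v(x')$ whenever $u(x)\ne u(x')$. If $u$ is nonconstant, such pairs are the edges of a connected graph on the set, so $v$ is constant.

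Fix a stratum. By Step 2, $S(P)=\Cov(L,R)$ for laws supported on it. This covariance vanishes for every product law $P_A\otimes P_C$, including those in which $P_A$ is a point mass. By the law of total covariance, the functions
\[
a\mapsto\sum_cP_C(c)L(a,c),\qquad a\mapsto\sum_cP_C(c)R(a,c)
\]
have zero cross-covariance under every $P_A$. So, for each $P_C$, one of them is constant. Each alternative is a homogeneous linear condition on $P_C$, and the nonnegative orthant is not covered by two proper subspaces. Hence one alternative holds for all $P_C$. Taking point masses for $P_C$ shows that one of $L$ and $R$ does not depend on $a$. By symmetry, one of them does not depend on $c$. Neither is constant on the stratum, since otherwise $S$ would vanish for every law on it. This proves (b).

\emph{Step 4: conditions (c) and (a).} Formula \eqref{eq:two} now applies. Let $P_0$ be uniform on all cells, so that $S(P_0)=0$. For small nonzero $\Delta\in\cD$, the law $P=P_0+\Delta$ is positive and has $\Delta_P=\Delta$. It has the same $(A,B)$ and $(B,C)$ marginals as $P_0$, so the last term of \eqref{eq:two} is the same as for $P_0$, namely zero. Exactness gives $\sum\Delta(a,b,c)K_{abc}\ne0$, which is (c).

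Next fix $b$, $a\ne a_0$ and $c\ne c_0$. Keep $B$ uniform and keep $A$ and $C$ conditionally independent. Starting from $P_0$, and in stratum $b$ only, move conditional probability $\varepsilon$ from $a_0$ to $a$, and conditional probability $\varepsilon'$ from $c_0$ to $c$. On functions of $B$, the operator $\Pi$ is a fixed orthogonal projection matrix on $\RR^N$. For all small $\varepsilon$ and $\varepsilon'$, \eqref{eq:two} gives
\[
0=S(P)=\frac1N\sum_{b',b''}(I-\Pi)_{b'b''}\,\bar L(b')\bar R(b'')^\top.
\]
The coefficient of $\varepsilon\varepsilon'$ is $N^{-1}(I-\Pi)_{bb}K_{abc}$, and $K_{abc}\ne0$ by (c). The projection $I-\Pi$ therefore has zero diagonal, so it is zero. This proves (a).

For a standard design, the conclusions of Steps 2 and 3 hold by definition. Step 4 uses only positive laws, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sumset}]
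The elements of $\langle B\rangle$ are a basis of the functions of $B$, so condition (a) means that $\mathcal B'=\mathcal B$. Given this, Step 1 shows that the entry of $S(P)$ indexed by $A_\lambda B_\mu$ and $B_{\mu'}C_\nu$ is
\[
\sum_{a,b,c}\Delta_P(a,b,c)\,a_\lambda b_{\mu+\mu'}c_\nu.
\]
The characters $a_\lambda b_\mu c_\nu$ with $\lambda\ne0$ and $\nu\ne0$ are an orthogonal basis of $\cD$. The map \eqref{eq:linear} is thus injective if and only if each of them occurs in some entry, which is the sumset condition. In a split design each occurs exactly once, and the norm identity is Parseval's identity.
\end{proof}

\section{Proof of Theorem~\ref{thm:size}}
For $\ell\ge m\ge1$ and $k\ge n\ge1$, let $\kappa(\ell,m;k,n)$ be the least nullity of the map \eqref{eq:T}. The minors of $T$ are polynomials with integer coefficients in the entries of the $F_b$ and $G_b$. Hence the least nullity is the same over $\RR$ and $\CC$, and it is attained outside a proper algebraic subset. In particular, almost every pair of wings attains it. We work over $\CC$.

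Let $\cG(\ell,m)$ be the set of nonnegative integer vectors $(e;u_1,\dots,u_N)$ with the following property: for all $m$-dimensional subspaces $U_1,\dots,U_N\subseteq\CC^\ell$, there is an $e$-dimensional subspace $E$ with $\dim(E\cap U_b)\ge u_b$ for every $b$. Put
\[
\delta(\ell,m;y)=\max_{(e;u)\in\cG(\ell,m)}\Bigl(\sum_bu_b-ye\Bigr).
\]

We use the following result \citep[Theorems 3.3 and 5.4]{schofield1992}. For a finite quiver without oriented cycles, let
$\langle\gamma,\beta\rangle=\sum_i\gamma_i\beta_i-\sum_{i\to j}\gamma_i\beta_j$
be the Euler form. Write $\gamma'\hookrightarrow\gamma$ if all complex representations of dimension vector $\gamma$ in some nonempty Zariski open set have a subrepresentation of dimension vector $\gamma'$. This holds if and only if every representation of dimension vector $\gamma$ has one. Then
\begin{equation}\label{eq:schofield}
\min_{M,M'}\dim\operatorname{Ext}^1(M,M')=\max_{\gamma'\hookrightarrow\gamma}\bigl(-\langle\gamma',\beta\rangle\bigr),
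\end{equation}
where $M$ and $M'$ range over representations of dimension vectors $\gamma$ and $\beta$. The minimum is attained on a dense open set.

\begin{lemma}\label{lem:ext}
$\kappa(\ell,m;k,n)=n\,\delta(\ell,m;k/n)$.
\end{lemma}

\begin{proof}
Take the quiver with vertices $0,1,\dots,N$ and arrows $b\to0$ for $b=1,\dots,N$. Let $\gamma=(\ell;m,\dots,m)$ and $\beta=(k;k-n,\dots,k-n)$. A general $M$ is given by injective maps $F_b:\CC^m\to\CC^\ell$. A general $M'$ is given by injective maps $\iota_b:\CC^{k-n}\to\CC^k$. Write the image of $\iota_b$ as $\ker G_b^\top$, where $G_b$ is a $k\times n$ matrix of rank $n$. Every such matrix arises in this way.

The space $\operatorname{Ext}^1(M,M')$ is the cokernel of
\[
\bigoplus_{i=0}^N\operatorname{Hom}(M_i,M_i')\to\bigoplus_{b=1}^N\operatorname{Hom}(M_b,M_0'),
\qquad(\phi_i)_i\mapsto(\phi_0F_b-\iota_b\phi_b)_b.
\]
After factoring out the images of $\phi_1,\dots,\phi_N$, this is the cokernel of $\phi_0\mapsto(G_b^\top\phi_0F_b)_b$. The latter map is the transpose of $T$, because $\sum_b\tr(G_b^\top\phi_0F_bD_b)=\tr(\phi_0T(D))$. Hence the left side of \eqref{eq:schofield} is $\kappa(\ell,m;k,n)$.

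On the right side, $\gamma'=(e;u)\hookrightarrow\gamma$ is equivalent to $(e;u)\in\cG(\ell,m)$, and $-\langle\gamma',\beta\rangle=n\sum_bu_b-ke$.
\end{proof}

By the lemma, $\kappa(\ell,m;k,n)/(mn)$ depends on $(k,n)$ only through $k/n$. Transposing \eqref{eq:T} gives $\kappa(\ell,m;k,n)=\kappa(k,n;\ell,m)$, so the same quotient depends on $(\ell,m)$ only through $\ell/m$. We may therefore define, for rational $x=\ell/m\ge1$ and $y=k/n\ge1$,
\[
f(x,y)=\frac{\kappa(\ell,m;k,n)}{mn}=\frac{\delta(\ell,m;y)}{m}.
\]
All arguments of $f$ below are rational.

\begin{lemma}\label{lem:f}
\begin{enumerate}[(a)]
\item The function $f$ is symmetric, is convex and nonincreasing in each variable, and satisfies $f(x,y)\ge(N-xy)_+$.
\item If $1\le x\le N$ and $f(x,N/x)=0$, then $f(x,y)=(N-xy)_+$ for all $y\ge1$.
\item If $x^2-Nx+N\le0$, then $f(x,N/x)=0$.
\item If $x>1$ and $1\le y\le N-1$, then
\begin{equation}\label{eq:reflect}
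f(x,y)=N-xy+(x-1)\,f\Bigl(N-y,\frac{x}{x-1}\Bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Symmetry was shown above. As a function of $y$, $\delta$ is a maximum of nonincreasing affine functions. The lower bound follows from the rank--nullity theorem.

(b) The hypothesis gives $\sum_bu_b\le(N/x)e$ for all $(e;u)\in\cG(\ell,m)$. Hence $\sum_bu_b-ye\le(N/x-y)_+\,\ell=m(N-xy)_+$.

(c) Let $(e;u)\in\cG(\ell,m)$. Consider the variety of tuples $(E,(U_b'),(U_b))$ of subspaces of dimensions $e$, $u_b$ and $m$ with $U_b'\subseteq E\cap U_b$. Choosing $E$, then the $U_b'$, then the $U_b$ shows that its dimension is
\[
e(\ell-e)+\sum_b\bigl[u_b(e-u_b)+(m-u_b)(\ell-m)\bigr].
\]
It maps onto the variety of tuples $(U_b)$, whose dimension is $Nm(\ell-m)$. With $\bar u=N^{-1}\sum_bu_b$, this fact and convexity give
\[
e(\ell-e)\ge\sum_bu_b(\ell-m-e+u_b)\ge N\bar u(\ell-m-e+\bar u).
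\]
Suppose that $\bar u>me/\ell$. Since $\bar u\le\min(e,m)$, we have $0<e<\ell$. Also $\ell-m-e+\bar u>(\ell-m)(\ell-e)/\ell\ge0$. Therefore
\[
e(\ell-e)>Nm(\ell-m)\,e(\ell-e)/\ell^2,
\]
which says that $x^2-Nx+N>0$, contrary to the hypothesis. So $\sum_bu_b\le(N/x)e$ throughout $\cG(\ell,m)$, and $f(x,N/x)=0$.

(d) Annihilators satisfy $\dim(E^\perp\cap U_b^\perp)=\ell-m-e+\dim(E\cap U_b)$. Thus, if $(e;u)\in\cG(\ell,m)$, the vector with entries $\ell-e$ and $(\ell-m-e+u_b)_+$ lies in $\cG(\ell,\ell-m)$. It follows that
\[
\delta(\ell,\ell-m;N-y)\ge\delta(\ell,m;y)+y\ell-Nm.
\]
The same inequality with $(m,y)$ replaced by $(\ell-m,N-y)$ is the reverse inequality, so equality holds. Divide by $m$ and use the symmetry of $f$.
\end{proof}

\begin{lemma}\label{lem:box}
For every gap $(\theta,\theta')$ and all $(x,y)\in[\theta,\theta']\times[N/\theta',N/\theta]$,
\[
f(x,y)=\frac{(\theta'-x)(N-\theta y)}{\theta'-\theta}.
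\]
\end{lemma}

\begin{proof}
Call a function biaffine if it is a linear combination of $1$, $x$, $y$ and $xy$. The right side is the unique biaffine function that equals $(N-xy)_+$ at the four corners of the rectangle. It suffices to show that $f$ has these two properties. The rectangle of the gap $(N/\theta_{j+1},N/\theta_j)$ is the transpose of the rectangle $Q_j$ of $(\theta_j,\theta_{j+1})$. By symmetry, we need only treat $Q_j$, and we use induction on $j$.

On $Q_0$ we have $1\le x\le N/(N-1)$ and $N-1\le y\le N$. Put $e_0=\ell-N(\ell-m)\ge0$. Any $N$ subspaces of dimension $m$ have an intersection of dimension at least $e_0$, so $\delta(\ell,m;y)\ge(N-y)e_0$.

For the reverse inequality, take coordinate subspaces $U_b$ defined by the vanishing of disjoint sets of $\ell-m$ coordinates. Their intersection $E_0$ has dimension $e_0$. Let $E$ have dimension $e$, and put $e'=\dim(E\cap E_0)$. Subadditivity of codimension in $E$ gives $e-e'\le\sum_b(e-\dim(E\cap U_b))$. Hence
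\[
\sum_b\dim(E\cap U_b)-ye\le(N-1-y)e+e'\le(N-y)e'\le(N-y)e_0.
\]
Thus $f(x,y)=(N-y)(N-(N-1)x)$ on $Q_0$, which is the claimed formula.

Now let $j\ge1$. The recursion for $\theta_i$ gives
\[
N-\frac{N}{\theta_{i+1}}=\theta_i,\qquad\frac{\theta_{i+1}}{\theta_{i+1}-1}=\frac N{\theta_i}.
\]
So $(x,y)\mapsto(N-y,\,x/(x-1))$ maps $Q_j$ onto $Q_{j-1}$ and takes corners to corners. On $Q_j$ we have $x>1$ and $1\le y\le N-1$, so \eqref{eq:reflect} applies. Since $f$ is biaffine on $Q_{j-1}$, and the factor $x-1$ clears the denominator, $f$ is biaffine on $Q_j$. At a corner of $Q_j$, the induction hypothesis gives
\[
f(x,y)=N-xy+\bigl(N(x-1)-(N-y)x\bigr)_+=(N-xy)_+.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
(a) Every rational $\theta\in\Theta_N$ satisfies $f(\theta,N/\theta)=0$. For $N=1$, take $F_1$ and $G_1$ invertible. For $N\ge2$, either $\theta$ is an endpoint of a gap and Lemma~\ref{lem:box} applies, or Lemma~\ref{lem:f}(c) applies. By Lemma~\ref{lem:f}(b), $f(x,y)=(N-xy)_+$ whenever $x\in\Theta_N$. If $x>N$, then $f(x,y)\le f(N,y)=0$.

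It remains to consider $x$ in a gap $(\theta,\theta')$. If $y\ge N/\theta$, then $f(x,y)\le f(\theta,y)=0$. If $y\le N/\theta'$, then $f(\theta,y)=N-\theta y$ and $f(\theta',y)=N-\theta'y$, so convexity gives $f(x,y)\le N-xy$. In both cases $f(x,y)=(N-xy)_+$. Otherwise $N/y$ lies in the same gap as $x$, and Lemma~\ref{lem:box} applies. Multiplying by $mn$ proves (a).

(b) Exactness requires each $F_b$ and $G_b$ to be injective, so it implies $\ell\ge m$ and $k\ge n$. Condition \eqref{eq:region} implies these inequalities too, so we may assume them. By (a) and Theorem~\ref{thm:class}, an exact standard design exists if and only if $N/y\le x$ and the points $N/y$ and $x$ are not in a common gap. Since $x\ge1$, $N/y\le N$ and $1,N\in\Theta_N$, this says that $[N/y,x]$ meets $\Theta_N$, which is \eqref{eq:region}.

If $x$ and $N/y$ lie in a common gap $(\theta,\theta')$, then $1/x+1/y>1/\theta'+\theta/N=1$. This proves the sufficient condition.

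Finally, consider any exact design. Let $U_b$ and $W_b$ be the spans of the differences of values of $L$ and of $R$ on stratum $b$. By Theorem~\ref{thm:class}, the sum of the spaces $U_b\otimes W_b$ is direct. Moreover, $(\dim U_b,\dim W_b)$ is $(m,n)$ or $(n,m)$, according as $L$ depends on $A$ or on $C$ in that stratum. If $m=n$, bases of these spaces give matrices $F_b$ and $G_b$ for an exact standard design of the same size.
\end{proof}

\section{Proof of Corollary~\ref{cor:min}}
By the last paragraph of the preceding proof, every exact design satisfies $\ell k\ge Nmn$ and $\max(\ell,k)\ge n$. Hence $\ell+k\ge\lceil2\sqrt{Nmn}\rceil$, and
\begin{equation}\label{eq:max}
\max(\ell,k)\ge w\ge\sqrt{Nmn}\quad\Longrightarrow\quad\ell+k\ge w+Nmn/w.
\end{equation}
Taking $\theta=N$ in \eqref{eq:region} shows that $Nm+n$ is always attainable.

\emph{Case $s\le t-r$.} Here $n\ge Nm$, and \eqref{eq:max} with $w=n$ gives $\ell+k\ge Nm+n$.

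\emph{Case $s=1$ and $t=r$.} Here $m=n$ and $\Theta_2=\{1,2\}$. Theorem~\ref{thm:size}(b) gives $\ell+k\ge3m=Nm+n$.

\emph{Case $s=2$ and $t=r+1$.} Here $n=2m+1$, and $\theta=3$ attains the stated value. Put $g(\theta)=\theta m+4n/\theta$. This function decreases on $[1,8/3]$, and the only points of $\Theta_4$ above $8/3$ are $3$ and $4$. We have
\[
g(8/3)=\tfrac{17}3m+\tfrac32,\qquad g(3)=\tfrac{17}3m+\tfrac43,\qquad g(4)=6m+1,
\]
so the minimum of $g$ on $\Theta_4$ is $g(3)$. This gives the lower bound for designs that are standard, possibly after exchanging the wings.

Any other exact design has strata $b$ and $b'$ with dimensions $(m,n)$ and $(n,m)$. If $\max(\ell,k)<m+n$, then $U_b\cap U_{b'}$ and $W_b\cap W_{b'}$ are both nonzero, which contradicts directness. So \eqref{eq:max} applies with $w=m+n=3m+1$, and
\[
\ell+k\ge3m+1+\frac{4m(2m+1)}{3m+1}\ge3m+1+\frac{8m+1}3=g(3).
\]

\emph{Remaining cases.} Put $J=2^{t-r}$. Either $N\ge4J$, or $N=2J$ and $J\ge4$. If $N=2J$ and $m=1$, then $n=N-1$ and $Nm+n=2N-1=\lceil2\sqrt{Nmn}\rceil$, as required. Otherwise, since $n/m=J+(J-1)/m$,
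\[
\frac{(m+n)^2}{mn}\le3+J+\frac{J-1}{m}\le N.
\]
Indeed, the middle expression is always at most $2J+2\le4J$, and it is at most $2J$ when $m\ge3$ and $J\ge4$. Hence $v=\lceil2\sqrt{Nmn}\rceil\ge2(m+n)$. Take $\ell=\lfloor v/2\rfloor$ and $k=\lceil v/2\rceil$. Then $\ell k=\lfloor v^2/4\rfloor\ge Nmn$ and $m/\ell+n/k\le1$, so Theorem~\ref{thm:size}(b) gives an exact design.

In all cases, Theorem~\ref{thm:class} shows that $N-1$ central features are necessary and sufficient.\qed

\section{Proof of Theorem~\ref{thm:approx}}
(a) Let $A$, $B$ and $C$ collect the first $d$ bits of the coordinates of $\mathbf U$, $\mathbf V$ and $\mathbf W$, and let $P_d$ be their joint law. Put $j=\lfloor d(s+t-r)/2\rfloor$. The hypothesis gives $0\le j\le ds$ and $s\le p/2$. Take the split design in which $B'$ has $j$ bits. Its center and wings have at most
\[
2^{ds}\le2^{dp/2},\qquad2^{dr+j}\le2^{dp/2},\qquad2^{dt+ds-j}\le\sqrt2\cdot2^{dp/2}
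\]
features, respectively. By \eqref{eq:linear} and Corollary~\ref{cor:sumset}, $S(P)$ determines $\Delta_{P_d}$. We can therefore choose $\Psi$ with $\Psi(S(P))=D(P_d)=\frac12\sum|\Delta_{P_d}|$.

Let $Q$ be obtained by averaging the density of $P$ over each dyadic cube of side $2^{1-d}$. Both $Q$ and $Q^*$ have constant densities on these cubes, with masses $P_d$ and $P_d^*$. Hence $D(Q)=D(P_d)$. The H\"older condition gives $\tau:=\TV(P,Q)\le\frac122^{\alpha(1-d)}\le2^{-\alpha d}$. Write $P^*=P_{\mathbf{UV}}P_{\mathbf W\mid\mathbf V}$ and change one factor at a time:
\[
\TV(P^*,Q^*)\le\TV(P_{\mathbf{UV}},Q_{\mathbf{UV}})+\TV(Q_{\mathbf V}P_{\mathbf W\mid\mathbf V},Q_{\mathbf{VW}})\le\tau+2\tau.
\]
The last step uses the triangle inequality through $P_{\mathbf{VW}}$. Therefore $|D(P)-D(Q)|\le4\tau$.

(b) We adapt the bump-function and extreme-point argument used for lower bounds on widths; see \citet{pinkus1985}. Divide $[-1,1]^p$ into $h^p$ cubes of side $2/h$, with centers $x^{(i)}$. Let $\psi_i(x)=\prod_{l=1}^p\sin\bigl(\pi h(x_l-x^{(i)}_l)\bigr)$ on the $i$th cube, and let $\psi_i=0$ elsewhere. For $\xi\in[-1,1]^{h^p}$, the sum $\sum_i\xi_i\psi_i$ is continuous, bounded by $1$, and $\pi ph$-Lipschitz in the sup norm. Since $\min(2,\pi phz)\le\pi p(hz)^\alpha$ for $z\ge0$, the density
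\[
\rho_\xi=1+\frac{h^{-\alpha}}{\pi p}\sum_i\xi_i\psi_i
\]
defines a law $P_\xi\in\mathcal P_\alpha$. Each $\psi_i$ integrates to zero in each coordinate, so $P_\xi^*$ is uniform and
\begin{equation}\label{eq:bump}
D(P_\xi)=c_p'\,h^{-\alpha}\,h^{-p}\sum_i|\xi_i|,\qquad c_p'=\frac{(2/\pi)^p}{2\pi p}.
\end{equation}

Requiring the $q$ features to have the same first and second moments under $P_\xi$ as under the uniform law imposes at most $q(q+3)/2\le2q^2$ homogeneous linear conditions on $\xi$. Take $h=\lceil(4q^2)^{1/p}\rceil\le8q^{2/p}$, and let $\xi$ be a vertex of the polytope that these conditions cut out of $[-1,1]^{h^p}$. At least $h^p-2q^2\ge h^p/2$ coordinates of $\xi$ equal $\pm1$. By \eqref{eq:bump}, $D(P_\xi)\ge c_p'q^{-2\alpha/p}/16$. The uniform law has $D=0$, and the features have the same means and covariances under both laws. Any function of these moments therefore errs by at least $c_pq^{-2\alpha/p}$ on one of the two laws, where $c_p=c_p'/32$.

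(c) Take $h=2^d$ and $\xi_i=1$ for all $i$. The first $d$ bits are jointly uniform under both $P_\xi$ and the uniform law, while $D(P_\xi)=c_p'2^{-\alpha d}$ by \eqref{eq:bump}. The same comparison of two laws completes the proof.\qed

\end{document}
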